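\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\lup}{{\Uparrow}}
\newcommand{\ldown}{{\Downarrow}}
\newcommand{\lright}{{\Rightarrow}}
\newcommand{\lleft}{{\Leftarrow}}
\newcommand{\DLS}{\ensuremath{\textsf{DL-S}^\ast}}
\newcommand{\Atm}{\mathit{Atm}}
\newcommand{\Agt}{\mathit{Agt}}
\newcommand{\here}[1]{\mathsf{h}_{#1}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\xax}{\mathsf x}
\newcommand{\yax}{\mathsf y}
\newcommand{\wall}{\mathsf w}
\newcommand{\row}{\mathsf{row}}
\newcommand{\col}{\mathsf{col}}
\newcommand{\Ex}{\mathrm{Ex}}
\newcommand{\TA}{\ensuremath{\mathsf{TA}}}
\newcommand{\PSpace}{\textnormal{\textsc{PSpace}}}
\newcommand{\PTime}{\textnormal{\textsc{PTime}}}
\newcommand{\coNP}{\textnormal{co\textsc{NP}}}

\newtheorem{theorem}{Theorem}
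\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{The dynamic logic of positions in the plane:\\
polynomial space with star-free tests,\\
true arithmetic with arbitrary tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balbiani, Fern\'andez-Duque and Lorini showed that their dynamic logic of
space is not computably enumerable, by an argument that depends on atomic
propositions. We show that with no atomic propositions, one agent and one
fixed test, validity is already many-one equivalent to true first-order
arithmetic. The same holds for model-checking. With several agents, the
formulas without atomic propositions express exactly the arithmetical
properties of the agents' relative positions. The cause is iteration inside
tests. If tests are star-free, and iteration is otherwise unrestricted, then
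model-checking over bounded models and validity without atomic propositions
are both \PSpace-complete.
\end{abstract}

\section{Introduction}

A logic for robots or other situated agents has to speak about the space in
which they are located. The Dynamic Logic of Space \DLS{} of Balbiani,
Fern\'andez-Duque and Lorini \cite{BFL} does so by interpreting propositional
dynamic logic on the grid $\Z^2$. Its basic programs are the four unit moves,
and its atoms describe either facts or the positions of agents.

The valid formulas of \DLS{} are not computably enumerable (c.e.), over all
models or over bounded ones \cite[Theorems 1 and 2, Corollary 1]{BFL}. This is
inherited from products of linear modal logics, for which even
$\Pi^1_1$-hardness is known \cite{GKWZ,RZ}. Those arguments use atomic
propositions to write a tiling or a computation on the grid. Accordingly,
\cite{BFL} proposes the removal of atomic propositions as one route to
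decidability, and shows that satisfiability is then in \textsc{NP} if the only
programs are unit moves and their iterations. For the same programs,
model-checking over bounded models is shown to take polynomial time. To our
knowledge, the two problems have not been classified for general programs.

This paper strengthens the negative result and finds a much larger decidable
fragment. After fixing the notation and stating the classification
(Section~\ref{sec:space}), we prove that the logic of a single agent in an
otherwise empty plane is many-one equivalent to true arithmetic
(Section~\ref{sec:undec}). In particular it lies outside the whole
arithmetical hierarchy. We also determine the expressive power of the language
of positions: the properties of relative positions that it defines are the
arithmetical ones (Section~\ref{sec:def}). Both constructions use just one
test, which contains iteration. We then show that if no test contains
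iteration, model-checking over bounded models (Section~\ref{sec:mc}) and
validity without atomic propositions (Section~\ref{sec:pos}) are
\PSpace-complete. Section~\ref{sec:facts} completes the classification in the
presence of atomic propositions. It is a routine refinement of known tiling
arguments. Open questions are collected in Section~\ref{sec:persp}.

Several ingredients come from earlier work. The link between automata walking
on a grid and counter machines goes back to Blum and Hewitt \cite{BH}, and we
use Minsky's coding of registers by prime powers \cite{Minsky}. That coding is
not enough for the definability theorem, because positions are not given in
coded form. Indeed, deterministic two-counter machines with uncoded input can
neither compute $2^x$ \cite{Schroeppel} nor recognize the squares \cite{IT}.
We overcome this with an irrational rotation. On the decidable side, we put
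runs in the form of the linear path schemes used for vector addition systems
\cite{LS,BFGHM}. The point of our version is a polynomial bound that is
independent of where the agents are, although tests may obstruct a run near
each of them. We combine it with a planar form of Cooper's quantifier
elimination \cite{Cooper}. Related work includes Ponsardin and Salo's
semilinear analysis of automata walking outside a picture \cite{PS}, and
G\"oller and Lohrey's study of dynamic logic on pushdown and other infinite
systems \cite{GL06}.

\section{Space}\label{sec:space}

\subsection{Syntax}

Let $\Atm$ be a countable set of atomic propositions and $\Agt=\{1,\dots,m\}$
a set of agents. Either may be empty. Programs and formulas are given by
\begin{align*}
\alpha&::=\lup\mid\ldown\mid\lright\mid\lleft\mid\alpha;\alpha\mid
\alpha\cup\alpha\mid\alpha^*\mid{?\varphi},\\
\varphi&::=\top\mid p\mid\here i\mid\neg\varphi\mid\varphi\wedge\varphi\mid
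[\alpha]\varphi,
\end{align*}
with $p\in\Atm$ and $i\in\Agt$. We write $\dia\alpha$ for $\neg[\alpha]\neg$,
$\alpha^+$ for $\alpha;\alpha^*$, and $\alpha^k$ for the composition of $k$
copies of $\alpha$, written out in full. The length of $\varphi$ is
$\|\varphi\|$.

\begin{definition}
A formula is \emph{star-free} if $^*$ does not occur in it, and \emph{local}
if all its tests are star-free. It is a \emph{compass formula} if its only
programs are the four moves and their iterations. Put
\[
\xax=\dia{\lleft^*}\here1,\qquad \yax=\dia{\ldown^*}\here1,\qquad
\wall=\xax\vee\yax .
\]
A formula or program is \emph{axial} if it contains no atomic proposition and
no test other than $?\wall$.
\end{definition}

Star-free formulas and compass formulas are local, and $\wall$ is a compass
formula.

\subsection{Semantics}

A \emph{model} is a pair $M=(\mathcal P,\mathcal V)$ with
$\mathcal P\colon\Agt\to\Z^2$ and $\mathcal V\colon\Z^2\to2^{\Atm}$. At a
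point $z$, the atom $p$ holds iff $p\in\mathcal V(z)$, and $\here i$ holds iff
$\mathcal P(i)=z$. The programs $\lup,\ldown,\lright,\lleft$ add
$(0,1),(0,-1),(1,0),(-1,0)$, respectively. The operators $;$, $\cup$ and $^*$
denote composition, union and reflexive transitive closure, and $?\varphi$
denotes the identity on the points satisfying $\varphi$. Finally,
$[\alpha]\varphi$ holds at $z$ iff $\varphi$ holds at every $\alpha$-successor
of $z$. Truth is invariant under translations. We write $|\cdot|$ for the
maximum norm.

A model is \emph{bounded} if $\mathcal V(z)=\varnothing$ for all but finitely
many $z$. The \emph{model-checking problem} asks whether $M,z\models\varphi$,
given $\varphi$, $z$ and a bounded model $M$. The model is presented by the
agents' positions and the list of pairs $(z',p)$ such that $p$ occurs in
$\varphi$ and $p\in\mathcal V(z')$. Coordinates are in binary.

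\begin{lemma}\label{lem:local}
The truth value at $z$ of a star-free formula $\theta$ of length at most $n$
is determined by which atoms $p$ and $\here i$ hold at $z+u$ for each
$|u|\le n$. It can be computed from these data in polynomial time.
\end{lemma}

\begin{proof}
The usual equivalences for $;$, $\cup$ and $?$ hold in all Kripke structures.
They rewrite $\theta$ as a formula of modal depth at most $n$ whose programs
are moves. Hence the value of $\theta$ at $z$ is unchanged when the grid is
restricted to the square of radius $n$ about $z$. On this finite structure,
$\theta$ itself can be evaluated in polynomial time \cite{FL}.
\end{proof}

\subsection{The classification}

Let \TA{} be the set of true first-order sentences of $(\N,+,\times)$.

\begin{theorem}\label{thm:main}
Fix $\Atm$ and $\Agt$, not both empty. The following table holds.
\begin{center}\normalfont
\begin{tabular}{l|ccc}
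 & star-free & local & all formulas\\\hline
validity, $\Atm=\varnothing$ & in \PTime & \PSpace & \TA\\
model-checking & in \PTime & \PSpace & \TA\\
validity over bounded models, $\Atm\ne\varnothing$ & \coNP & $\Pi^0_1$ & \TA\\
validity, $\Atm\ne\varnothing$ & \coNP & $\Pi^1_1$ & $\Pi^1_1$
\end{tabular}
\end{center}
An entry \TA{} means many-one equivalence with \TA. The other entries, except
those marked ``in'', mean completeness for the class.
\end{theorem}

The theorem collects Theorems~\ref{thm:ta}, \ref{thm:pspace} and
\ref{thm:facts} and Proposition~\ref{prop:starfree}.

\section{Undecidability}\label{sec:undec}

In this section and the next, agent $1$ is placed at the origin, and an
integer $x$ is identified with the point $(x,0)$. Then $\xax$ and $\yax$
define the two nonnegative half-axes. For $a,b\ge1$ and a prime $p$, let
\begin{align*}
\mu(a,b)&=(\lleft^b;\lup^a)^+;{?\wall};(\lright;\ldown)^+;{?\wall},\\
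\nu(p)&=\textstyle\bigcup_{0<r<p}\big(\lright^r;\mu(p,p);\lleft^r\big).
\end{align*}

\begin{lemma}\label{lem:mult}
If $x$ is a positive multiple of $b$, its only $\mu(a,b)$-successor is $ax/b$.
Other integers have none. On positive integers, $\nu(p)$ is the identity
restricted to the numbers not divisible by $p$.
\end{lemma}

\begin{proof}
The first loop reaches the points $(x-kb,ka)$ with $k\ge1$. Such a point
satisfies $\wall$ iff $x=kb$. From $(0,ka)$ the second loop reaches the points
$(j,ka-j)$ with $j\ge1$, and these satisfy $\wall$ iff $j=ka$. The claim about
$\nu(p)$ follows, since $p\nmid x$ iff $p\mid x+r$ for some $0<r<p$.
\end{proof}

Let $p_1=3,p_2=5,p_3=7,\dots$ be the odd primes. For $\vec r\in\N^k$ put
$\code{\vec r}=\prod_{i\le k}p_i^{r_i}$. The next lemma is Minsky's
simulation. We keep track of a cofactor $u$, which will be needed in
Section~\ref{sec:def}.

\begin{lemma}\label{lem:minsky}
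Let $f\colon\N^k\to\N$ be partial computable and let $S\subseteq\N^k$ be
arithmetical. There are an axial program $\gamma_f$, an axial formula $\psi_S$
and a number $s$ such that, for all $\vec r\in\N^k$ and all $u\ge1$ coprime to
$p_1\cdots p_s$:
\begin{enumerate}
\item the only $\gamma_f$-successor of $u\code{\vec r}$ is $u3^{f(\vec r)}$ if
$f(\vec r)$ is defined, and there is none otherwise;
\item $\psi_S$ holds at $u\code{\vec r}$ iff $\vec r\in S$.
\end{enumerate}
They mention only agent $1$, and are computable from definitions of $f$ and of
$S$, respectively.
\end{lemma}

\begin{proof}
(1) Take a deterministic register machine for $f$ that starts with $\vec r$ in
its first $k$ registers and zero in the others, and halts with the result in
the first register and zero in the others \cite{Minsky}. Let $s$ be at least
the number of registers. By Lemma~\ref{lem:mult}, the programs $\mu(p_i,1)$,
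$\mu(1,p_i)$ and $\nu(p_i)$ act on $u\prod_{j\le s}p_j^{r_j}$ as ``increment
$r_i$'', ``check $r_i>0$ and decrement it'' and ``check $r_i=0$''. The flow
chart of the machine is a finite automaton over these instructions. Take a
regular expression for its paths from the start to the halting state, and
substitute the programs for the instructions. For the empty word and the empty
language use $\mu(1,1)$ and $\mu(2,1);\nu(2)$.

(2) Write the condition $\vec r\in S$ as
$Q_1t_1\cdots Q_lt_l\,R(\vec r,\vec t)$, with $l\ge1$ and $R$ decidable. Let
$g$ be partial computable with domain $R$. Put
$\psi_S=O_1\cdots O_l\dia{\gamma_g}\top$, where $O_j$ is
$\dia{\mu(p_{k+j},1)^*}$ if $Q_j=\exists$ and $[\mu(p_{k+j},1)^*]$ if
$Q_j=\forall$. The modality $O_j$ ranges over all values of register $k+j$. So
the claim follows from (1), with $s$ large enough for $g$.
\end{proof}

\begin{theorem}\label{thm:ta}
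Suppose that $\Atm\cup\Agt\ne\varnothing$. Then model-checking and validity
over bounded models are many-one equivalent to \TA. So is validity, if
$\Atm=\varnothing$. When there is an agent, the lower bounds hold for axial
formulas with one agent, and that for model-checking holds at a fixed point of
a fixed model.
\end{theorem}

\begin{proof}
Let $\sigma$ be a sentence of arithmetic. Lemma~\ref{lem:minsky}, with $k=0$
and $u=1$, gives a formula $\psi_\sigma$ that holds at $1$ iff $\sigma$ is
true. Thus $\sigma$ is true iff $\theta=\dia\lright\psi_\sigma$ holds at the
origin. By translation invariance, this is equivalent to the validity of
$\here1\to\theta$, over all models or over bounded ones.

If there is no agent, take $p\in\Atm$ and obtain $\theta'$ from $\theta$ by
replacing $\here1$ with $p$. For model-checking, let $p$ hold at the origin
only. For validity over bounded models, use
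\[
\Big(p\wedge\big[\lleft^+\cup\lright^+\cup
\big((\lup^+\cup\ldown^+);(\lleft\cup\lright)^*\big)\big]\neg p\Big)\to\theta'.
\]
Its antecedent says that $p$ holds here and nowhere else.

Conversely, code the presentations of bounded models by numbers $e$. By
simultaneous recursion, one computes arithmetical formulas that express
``$\varphi$ holds at $z$ in model $e$'' and ``$z'$ is an $\alpha$-successor of
$z$ in model $e$''. For $\alpha^*$, one quantifies over codes of finite
sequences of points. Each instance of the two problems thus becomes a sentence
of arithmetic. Finally, if $\Atm=\varnothing$ then every model is bounded.
\end{proof}

The introduction of \cite{BFL} announces polynomial-time model-checking for
\DLS, whereas the theorem proved there concerns compass formulas. By
Theorem~\ref{thm:ta}, that theorem does not extend to the full language.

\section{Definability}\label{sec:def}

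So far, formulas compute with exponents. To compute with positions we have to
pass between a number and its code in both directions. For the first
direction, we keep the input in the cofactor $u$, guess its value in a
register, and verify the guess by comparing lengths of binary expansions. Let
\[
E=\{x\ge1:\lfloor\log_2x\rfloor\text{ is even}\}.
\]

\begin{lemma}\label{lem:rot}
If $u,u'$ are distinct odd positive integers, there is $k\ge0$ with
$3^ku\in E$ and $3^ku'\notin E$.
\end{lemma}

\begin{proof}
In the circle $\mathbb R/2\Z$, consider the open half-circles
$(0,1)-\log_2u$ and $(1,2)-\log_2u'$. They are disjoint only if
$\log_2u-\log_2u'\in2\Z$, which the hypothesis excludes. Since $\log_23$ is
irrational, the points $k\log_23$ with $k\ge0$ are dense in the circle. One of
them therefore lies in both half-circles.
\end{proof}

\begin{lemma}\label{lem:read}
For each arithmetical set $A$ of positive integers, there is an axial formula
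$\chi_A$ that holds at $x\ge1$ iff $x\in A$.
\end{lemma}

\begin{proof}
The program $\eta=\mu(1,2)\cup(\lleft;\mu(1,2))$ takes $x\ge2$ exactly to
$\lfloor x/2\rfloor$, and has no successor at $1$. So
$\mathsf{even}=\dia{(\eta;\eta)^*}[\eta]\bot$ defines $E$ among the positive
integers. Consider the subsets of $\N^3$
\[
S=\{(k,x',d):x'\in A\},\qquad T=\{(k,x',d):3^k(dx'+1)\in E\}.
\]
Choose $s\ge3$ such that Lemma~\ref{lem:minsky} holds for both, and put
$c=2p_1\cdots p_s$. Define
\begin{align*}
\alpha&=\mu(c,1);\lright;\mu(7^c,1);\mu(5,1)^*,\\
\beta&=\mu(1,7^c);\mu(1,5)^*;\nu(5),\\
\chi_A&=\dia\alpha\big(\psi_S\wedge
[\mu(3,1)^*](\psi_T\leftrightarrow\dia\beta\mathsf{even})\big).
\end{align*}
Let $x\ge1$ and $u=cx+1$. Then $u$ is odd and coprime to $p_1\cdots p_s$. The
$\alpha$-successors of $x$ are the numbers $u5^{x'}7^c$ with $x'\ge0$. At such
a number, $\psi_S$ says that $x'\in A$, and the box ranges over the numbers
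$u3^k5^{x'}7^c$ with $k\ge0$. The only $\beta$-successor of the latter is
$u3^k$. Hence the second conjunct says that
\[
3^k(cx'+1)\in E\iff 3^ku\in E\qquad\text{for all }k\ge0.
\]
By Lemma~\ref{lem:rot}, this holds iff $cx'+1=u$, that is, iff $x'=x$.
\end{proof}

\begin{lemma}\label{lem:write}
For each axial formula $\theta$, there is an axial formula
$\mathsf{out}(\theta)$ that holds at $3^r$ iff $\theta$ holds at $(0,r)$, for
all $r\ge0$.
\end{lemma}

\begin{proof}
Let $A=\{3^j+j:j\ge0\}$ and put
\[
\mathsf{out}(\theta)=\dia{\lup^*}\Big(\dia{(\lleft;\ldown)^*}\xax\ \wedge\
\dia{(\lright;\ldown)^*}(\xax\wedge\chi_A)\ \wedge\
\dia{\lleft^*}(\yax\wedge\theta)\Big).
\]
At $(3^r,t)$ with $t\ge0$, the three conjuncts say that $t\le3^r$, that
$3^r+t\in A$, and that $\theta$ holds at $(0,t)$. The intervals
$[3^j,2\cdot3^j]$ are pairwise disjoint, and the $j$th contains $3^j+j$. So
the first two conjuncts hold together iff $t=r$.
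\end{proof}

\begin{theorem}\label{thm:def}
Let $m\ge2$ and $S\subseteq\Z^{2m-2}$. Say that $\varphi$ \emph{defines} $S$
if, in every model,
\[
M,\mathcal P(1)\models\varphi\iff
\big(\mathcal P(2)-\mathcal P(1),\dots,\mathcal P(m)-\mathcal P(1)\big)\in S.
\]
The following are equivalent: (i) $S$ is arithmetical; (ii) an axial formula
defines $S$; (iii) a formula without atomic propositions defines $S$.
\end{theorem}

\begin{proof}
(ii)$\Rightarrow$(iii) is immediate, and (iii)$\Rightarrow$(i) follows from
the translation in the proof of Theorem~\ref{thm:ta}.

(i)$\Rightarrow$(ii): With agent $1$ at the origin, let $c_1,\dots,c_{2m-2}$
be the coordinates of the other agents. For each $i$ and each sign
$\varepsilon$, we give a formula $\theta_{i,\varepsilon}$ that holds at
$(0,r)$, $r\ge0$, iff $c_i=\varepsilon r$. Put
$\row_j=\dia{(\lleft\cup\lright)^*}\here j$ and
$\col_j=\dia{(\lup\cup\ldown)^*}\here j$. If $c_i$ is the first coordinate of
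agent $j$, take
\[
\theta_{i,+}=\dia{(\lright;\ldown)^*}(\row_1\wedge\col_j),\qquad
\theta_{i,-}=\dia{(\lleft;\ldown)^*}(\row_1\wedge\col_j).
\]
If it is the second coordinate, take
\[
\theta_{i,+}=\row_j,\qquad
\theta_{i,-}=\dia{(\lright;\ldown)^*}
\big(\row_1\wedge\dia{(\lleft;\ldown)^*}(\col_1\wedge\row_j)\big).
\]
Fix a computable bijection $g=(g_1,\dots,g_{2m-2})\colon\N\to\Z^{2m-2}$. Let
$f_{i,\varepsilon}(r)$ be $\varepsilon g_i(r)$ if this is nonnegative, and
undefined otherwise. Put
\[
\varphi=\dia{\lright;\mu(3,1)^*}\Big(\psi_{g^{-1}(S)}\wedge
\bigwedge_{i,\varepsilon}[\gamma_{f_{i,\varepsilon}}]\,
\mathsf{out}(\theta_{i,\varepsilon})\Big).
\]
From the origin, the diamond ranges over the numbers $3^r$. By
Lemmas~\ref{lem:minsky} and \ref{lem:write}, at $3^r$ the first conjunct says
that $g(r)\in S$, and the others say that $g_i(r)=c_i$ for all $i$.
\end{proof}

\section{Model-checking}\label{sec:mc}

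We now turn to local formulas. Fix a local formula $\varphi$ without atomic
propositions, over $m\ge1$ agents, and let $n=2\|\varphi\|$. We first reduce
each program to polynomially many movements along straight lines. We then
bound the effect of one such movement on a truth set.

\subsection{Flat runs}

Regard each program $\alpha$ of $\varphi$ as a regular expression over moves
and tests. Thompson's construction \cite{Thompson} turns it into a finite
automaton with at most $n$ states. Its transitions are labelled by moves or by
star-free tests of length at most $n$, with $?\top$ on the empty transitions.

A \emph{path} $\pi$ is a word of consecutive transitions. Its
\emph{displacement} $\delta(\pi)\in\Z^2$ is the sum of its moves. It is
\emph{executable} from $z$ if, when it is followed from $z$, each test is true
at the point where it is met. Thus $z'$ is an $\alpha$-successor of $z$ iff
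some path from the initial to the final state is executable from $z$ and has
displacement $z'-z$.

A \emph{simple cycle at $q$} is a nonempty path from $q$ to $q$ with no other
repetition of states. Its length is at most $n$. A \emph{block} is a single
transition or a power of a simple cycle. Put
\[
C=mn(4n+1)^2,\qquad B=2C+(C+1)\big(n^3(2n+1)^2+n\big).
\]

\begin{lemma}\label{lem:flat}
In any model, if a path is executable from $z$, then so is some product of at
most $B$ blocks with the same end states and the same displacement.
\end{lemma}

\begin{proof}
Order the transitions. Among the paths executable from $z$ with the given end
states and displacement, consider the shortest ones, and choose the
lexicographically least of them. Its execution visits no configuration (a pair
of a state and a point) twice.

Call a configuration \emph{near} if its point is within distance $2n$ of an
agent. There are at most $C$ near configurations. Remove the at most $2C$
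steps that enter or leave one. What remains is at most $C+1$ factors, none of
which visits a near configuration. Let $\pi$ be one of them. It suffices to
split $\pi$ into at most $n^3(2n+1)^2+n$ blocks.

By Lemma~\ref{lem:local}, a test has the same value at all points at distance
more than $n$ from every agent. So each test in $\pi$ is true at every point
within distance $n$ of a point visited by $\pi$. The choice of the path now
gives the following.
\begin{quote}
$(\dagger)$ Let $\pi'$ be a path with the same end states, length and
displacement as $\pi$, using only transitions of $\pi$. Suppose that, started
at the same point, it stays within distance $n$ of the set of points visited
by $\pi$. Then $\pi\le_{\rm lex}\pi'$.
\end{quote}
We draw two consequences.

(a) \emph{At most $n^2(2n+1)^2$ distinct simple cycles are factors of $\pi$.}
Otherwise two distinct ones have the same base state, length and displacement.
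Replace an occurrence of the lexicographically larger by the smaller. The new
points are within distance $n$ of the start of that occurrence, which
contradicts $(\dagger)$.

(b) \emph{If $\pi=\sigma c\rho c\tau$ with $c$ a simple cycle, then $\rho$ is
a power of $c$.} Both $\sigma cc\rho\tau$ and $\sigma\rho cc\tau$ are paths.
In each, $\rho$ is translated by $\pm\delta(c)$, and the relocated copy of $c$
starts or ends at a point visited by $\pi$. So $(\dagger)$ applies to both,
and yields $\rho c\le_{\rm lex}c\rho$ and $c\rho\le_{\rm lex}\rho c$. Thus $c$
and $\rho$ commute, and hence are powers of a common word. That word is $c$,
because the transitions of $c$ are pairwise distinct.

Now read $\pi$ from left to right. As long as at least $n$ transitions remain,
the remainder has a prefix $\sigma c$ of length at most $n$ with $c$ a simple
cycle. If $c$ occurs again after this prefix, extend the prefix to the end of
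the last such occurrence. By (b), the resulting prefix has the form
$\sigma c^k$, so it consists of at most $n$ blocks. Remove it and continue.
The cycle $c$ is not a factor of what is left, so by (a) there are at most
$n^2(2n+1)^2$ rounds. Fewer than $n$ transitions remain at the end.
\end{proof}

\subsection{Truth sets}

We treat the agents' positions as variables. Write
$\xi=(z,\vec a)\in\Z^2\times\Z^{2m}$, where $z$ is the point of evaluation and
$\vec a$ lists the positions. For $v\in\Z^2$ put $\xi+v=(z+v,\vec a)$. Let
$\sem\psi$ be the set of those $\xi$ at which $\psi$ holds. Put
\[
L=(12n^4)!,\qquad N_i=L^{i^2}.
\]

\begin{definition}
Let $F_i$ be the set of functions $f(z,\vec a)=\ell_f(z)+t_f(\vec a)$ such
that
\begin{itemize}
\item $\ell_f$ is a linear form with integer coefficients of absolute value at
most $n$;
\item $t_f$ is affine, and its coefficients, including the constant, lie in
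$L^{-i}\Z$ and have absolute value at most $N_i$.
\end{itemize}
Write $\xi\equiv_i\xi'$ if $\xi$ and $\xi'$ are coordinatewise congruent
modulo $N_i$ and each $f\in F_i$ has the same sign ($-$, $0$ or $+$) at both.
A set has \emph{level $i$} if it is a union of $\equiv_i$-classes.
\end{definition}

The sets of level $i$ are closed under Boolean operations, and they also have
level $i+1$. The bound on $\ell_f$ does not grow with $i$. This is possible
because we are in the plane, where the linear forms vanishing on a given
nonzero vector are all proportional.

\begin{lemma}\label{lem:until}
Let $X,Y$ have level $i$ and let $|v|\le n$. Then the sets
$X-v=\{\xi:\xi+v\in X\}$ and
\[
U_v(X,Y)=\{\xi:\exists k\ge0\ (\xi+kv\in Y\text{ and }
\xi+jv\in X\text{ for }0\le j<k)\}
\]
have level $i+1$. If $\xi\in U_v(X,Y)$, there is a witness
$k\le(2m+3)N_{i+1}(|\xi|+1)$.
\end{lemma}

\begin{proof}
Let $N=N_i$ and
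\[
G=\{f+s:f\in F_i,\ s\in L^{-i}\Z,\ |s|\le2n^2N\}.
\]
For $f\in G$ put $\lambda_f=\ell_f(v)$. This is an integer with
$|\lambda_f|\le2n^2$, and $f(\xi+kv)=f(\xi)+k\lambda_f$.

\smallskip\noindent\emph{Step 1. For $f,g\in G$ and integers $0\le j\le N$,
the signs of $g+j\lambda_g$ and of $\lambda_fg-\lambda_gf$ are constant on
$\equiv_{i+1}$-classes.}

The coefficients of $t_f$ and $t_g$ are bounded by $3n^2N$. So, in both
functions, the part not involving $z$ has coefficients in $L^{-i}\Z$ bounded
by $12n^4N\le N_{i+1}$. In particular $g+j\lambda_g\in F_{i+1}$. Write
$\ell_f=ax+by$, $\ell_g=cx+dy$ and $v=(v_1,v_2)$. Then
\[
\lambda_f\ell_g-\lambda_g\ell_f=e\,(v_1y-v_2x),\qquad\text{where }e=ad-bc.
\]
If $e=0$, then $\lambda_fg-\lambda_gf\in F_{i+1}$. Otherwise $e$ divides $L$,
since $|e|\le2n^2$, and so $(\lambda_fg-\lambda_gf)/e\in F_{i+1}$.

\smallskip
By a \emph{candidate} we mean one of the constant functions $0,\dots,N-1$, or
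a function $\kappa_f=-f/\lambda_f$ with $f\in G$ and $\lambda_f\ne0$.

\smallskip\noindent\emph{Step 2. If $Z$ has level $i$ and $k\ge0$ is least
with $\xi+kv\in Z$, then $k=\kappa(\xi)$ for some candidate $\kappa$.}

We may assume $k\ge N$. The tuples $\xi+(k-N)v\notin Z$ and $\xi+kv\in Z$ are
congruent modulo $N$. So some $f\in F_i$ has different signs at them. Then
$\lambda_f\ne0$, and $s=f(\xi+kv)\in L^{-i}\Z$ satisfies
$|s|\le N|\lambda_f|$. Hence $f-s\in G$ and $k=\kappa_{f-s}(\xi)$.

\smallskip
Apply Step 2 to $Y$ and to the complement of $X$. It shows that
$\xi\in U_v(X,Y)$ iff the following holds.
\begin{quote}
$(\ddagger)$ There is a candidate $\kappa$ with $\kappa(\xi)\in\N$ and
$\xi+\kappa(\xi)v\in Y$, such that $\xi+\kappa'(\xi)v\in X$ for each candidate
$\kappa'$ with $\kappa'(\xi)\in\N$ and $\kappa'(\xi)<\kappa(\xi)$.
\end{quote}
The bound on the witness follows, because a candidate has $2m+3$ coefficients,
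each of absolute value at most $N_{i+1}$.

\smallskip\noindent\emph{Step 3. Condition $(\ddagger)$ is invariant under
$\equiv_{i+1}$.}

Let $\xi\equiv_{i+1}\xi'$. The coefficients of a candidate $\kappa$ lie in
$L^{-i-1}\Z$, and $NL^{i+1}$ divides $N_{i+1}$. Therefore
$\kappa(\xi)-\kappa(\xi')\in N\Z$. Next,
\[
\kappa_f-j=-\frac{f+j\lambda_f}{\lambda_f},\qquad
\kappa_f-\kappa_g=\frac{\lambda_fg-\lambda_gf}{\lambda_f\lambda_g}.
\]
By Step 1, the candidates, including $0$, are ordered in the same way at $\xi$
and at $\xi'$. In particular $\kappa(\xi)\in\N$ iff $\kappa(\xi')\in\N$.

It remains to see that in this case
$\xi+\kappa(\xi)v\equiv_i\xi'+\kappa(\xi')v$. The two tuples are congruent
modulo $N$. For $g\in F_i$, the values of $g$ at them are the values of
$g+\kappa\lambda_g$ at $\xi$ and $\xi'$. This function is either
$g+j\lambda_g$ or $(\lambda_fg-\lambda_gf)/\lambda_f$, so the signs agree by
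Step 1.

\smallskip
Finally, Step 1 with $j=1$ shows that $\xi\equiv_{i+1}\xi'$ implies
$\xi+v\equiv_i\xi'+v$. This proves the claim for $X-v$.
\end{proof}

For a path $\pi$ of length at most $n$, let $\Ex(\pi)$ be the set of
$(z,\vec a)$ such that $\pi$ is executable from $z$. By Lemma~\ref{lem:local},
membership in $\Ex(\pi)$ is decidable in polynomial time, and depends only on
which agents are at $z+u$ for each $|u|\le2n$. The statement that a given
agent is at $z+u$ is a pair of equations $f=0$ with $f\in F_1$. Thus
$\Ex(\pi)$ has level $1$.

Write the boxes of $\varphi$ as negated diamonds. For each subformula
$\dia\alpha\psi$ outside the tests, and each state $q$ of the automaton of
$\alpha$, let $Z_{q,0}$ be $\sem\psi$ if $q$ is final and empty otherwise. For
$j<B$ let
\begin{equation}\label{eq:rec}
Z_{q,j+1}=Z_{q,j}\ \cup
\bigcup_{t\colon q\to q'}\big(\Ex(t)\cap(Z_{q',j}-\delta(t))\big)\ \cup\
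\bigcup_{c}U_{\delta(c)}\big(\Ex(c),Z_{q,j}\big).
\end{equation}
Here $t$ ranges over the transitions leaving $q$, and $c$ over the simple
cycles at $q$.

\begin{lemma}\label{lem:level}
We have $\sem{\dia\alpha\psi}=Z_{q_0,B}$, where $q_0$ is the initial state.
Moreover, $\sem\varphi$ and all the sets $Z_{q,j}$ have level $D=1+nB$.
\end{lemma}

\begin{proof}
By induction on $j$, $\xi\in Z_{q,j}$ iff some executable product of at most
$j$ blocks leads from $q$ to the final state and from $\xi$ into $\sem\psi$.
So the first claim is Lemma~\ref{lem:flat}. If $\sem\psi$ has level $i\ge1$,
then $Z_{q,j}$ has level $i+j$ by Lemma~\ref{lem:until}. The sets $\sem\top$
and $\sem{\here i}$ have level $1$, and modalities are nested at most $n$
deep. The second claim follows.
\end{proof}

\begin{theorem}\label{thm:mc}
Model-checking for local formulas is in \PSpace, even when the sets of agents
and of atomic propositions are part of the input.
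\end{theorem}

\begin{proof}
For each listed pair $(z',p)$, put a fresh agent at $z'$. Replace each $p$ by
the disjunction of the corresponding positional atoms, and add a dummy agent
if there is no agent. This takes polynomial time and preserves truth and
locality. So we may assume that $\varphi$ is as above.

Decide whether $\xi\in\sem\varphi$ recursively, following the Boolean
connectives and equation~\eqref{eq:rec}. Transitions and simple cycles are
enumerated one at a time. For a set $U_v(X,Y)$, try each
$k\le(2m+3)N_{D+1}(|\xi|+1)$ and each $j<k$ in turn, using binary counters.
This is correct by Lemmas~\ref{lem:until} and \ref{lem:level}.

The recursion has depth $O(nB)$. A call multiplies $|\xi|+1$ by at most
$1+n(2m+3)N_{D+1}$, and $\log N_{D+1}=(D+1)^2\log L$ is polynomial in $n$ and
$m$. Hence the stack has polynomially many entries, each of polynomial size.
\end{proof}

\section{Local logic of positions}\label{sec:pos}

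Since Lemma~\ref{lem:level} is uniform in the positions, it also gives a small
model property. We use the following fact
\cite[Corollary 17.1b]{Schrijver}. If a finite system of rational linear
inequalities in $d$ variables, each of bit size at most $b$, has an integer
solution, then it has one of bit size polynomial in $d$ and $b$. The bound
does not depend on the number of inequalities.

\begin{lemma}\label{lem:small}
A satisfiable local formula $\varphi$ without atomic propositions is satisfied
at some $\xi$ whose bit size is polynomial in $\|\varphi\|$ and $m$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:level}, $\sem\varphi$ contains a whole $\equiv_D$-class. Its
members are the tuples $\xi_0+N_D\zeta$, where $\xi_0$ is a fixed tuple of
residues modulo $N_D$ and $\zeta\in\Z^{2m+2}$ satisfies one sign condition for
each $f\in F_D$. After multiplication by $L^D$, each condition has integer
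coefficients of polynomial bit size. Replace $>0$ by $\ge1$ and $<0$ by
$\le-1$, and apply the quoted fact.
\end{proof}

\begin{theorem}\label{thm:pspace}
Satisfiability and validity of local formulas without atomic propositions are
\PSpace-complete, both for each fixed $m\ge1$ and when $m$ is part of the
input. Model-checking for local formulas is \PSpace-complete whenever
$\Atm\cup\Agt\ne\varnothing$. The lower bounds hold for formulas without
tests.
\end{theorem}

\begin{proof}
To decide satisfiability, discard the agents that do not occur in $\varphi$
(keeping at least one), enumerate the tuples allowed by Lemma~\ref{lem:small},
and apply Theorem~\ref{thm:mc}.

For hardness we reduce from the truth of quantified Boolean sentences, with
variables $t_1,\dots,t_k$. We use the familiar coding of assignments by
residues, as in \cite{SM,GL10}. Place agent $1$ at the origin. The point
$(x,0)$, $x\ge0$, represents the assignment that makes $t_i$ true iff
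$p_i\mid x$. Define a translation $^\circ$ that commutes with the Boolean
connectives by
\begin{align*}
t_i^\circ&=\dia{(\lleft^{p_i})^*}\here1,\\
(\exists t_i\,\beta)^\circ&=\dia{(\lright;\lup)^*}
\Big(\bigwedge_{j\ne i}\dia{(\ldown^{p_j})^*}\xax\ \wedge\
\dia{\ldown^*}(\xax\wedge\beta^\circ)\Big),
\end{align*}
treating $\forall$ as $\neg\exists\neg$. The second formula holds at $(x,0)$
iff $\beta^\circ$ holds at $(x+y,0)$ for some $y\ge0$ that is divisible by
every $p_j$ with $j\ne i$, $j\le k$. By the Chinese remainder theorem, these
points represent exactly the assignments that agree with that of $x$ outside
$t_i$. By induction, a sentence $\beta$ is true iff $\beta^\circ$ holds at the
origin, that is, iff $\here1\wedge\beta^\circ$ is satisfiable.

The translation has no tests, and it has polynomial size since
$p_k=O(k\log k)$. For model-checking without agents, replace $\here1$ by a
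proposition that is true at the origin only.
\end{proof}

\section{Logic of facts}\label{sec:facts}

It remains to fill in the other entries of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:starfree}
For star-free formulas, model-checking is in \PTime, and validity coincides
with validity over bounded models. Validity is \coNP-complete if
$\Atm\ne\varnothing$, and is in \PTime{} if $\Atm=\varnothing$ and $m$ is
fixed.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:local}, a formula $\varphi$ can be evaluated in polynomial
time, and only the square of radius $\|\varphi\|$ about the point of
evaluation matters. To refute $\varphi$, guess the contents of this square.
Without atomic propositions there are at most $((2\|\varphi\|+1)^2+1)^m$
possibilities. For hardness, replace the $j$th variable of a propositional
formula by $[\lright]^jp$.
\end{proof}

We use two known results on Wang tiles. The first is Harel's \cite{Harel}: it
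is $\Sigma^1_1$-complete to decide whether tiles $T_1,\dots,T_k$ tile $\N^2$
with $T_1$ occurring infinitely often in the first column. The second concerns
tile sets with an additional blank tile $T_0$, whose four sides have the same
colour. The halting problem reduces to the existence of a tiling of $\Z^2$ in
which the set of non-blank cells is finite and nonempty \cite{Kari}.

\begin{theorem}\label{thm:facts}
Let $\Atm\ne\varnothing$. Validity is $\Pi^1_1$-complete, and validity of
local formulas over bounded models is $\Pi^0_1$-complete. Both lower bounds
hold for compass formulas with one atomic proposition and no agents.
\end{theorem}

\begin{proof}
With the valuation as a set parameter, the translation in the proof of
Theorem~\ref{thm:ta} expresses validity by a $\Pi^1_1$ sentence. The $\Pi^0_1$
bound follows from Theorem~\ref{thm:mc} by enumerating bounded models and
points.

For the lower bounds let $K=k+4$, $W_0=0^K$ and $W_j=110^j10^{k+1-j}$ for
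$1\le j\le k$. Let $\tau_j$ be the compass formula saying that the values of
$p$ at the current point and the next $K-1$ points to its right spell $W_j$.
The $\tau_j$ are mutually exclusive. Encode a tiling by writing $W_j$ from
$(Kx,y)$ onwards whenever $T_j$ is at $(x,y)$, with $p$ false elsewhere. The
factor $11$ occurs only at the beginning of a word. So in the encoding, for
$j\ge1$, the formula $\tau_j$ holds exactly at the points $(Kx,y)$ with $T_j$
at $(x,y)$.

Let $O_{\rm r},O_{\rm u},O_{\rm l},O_{\rm d}$ be
$[\lright]^K,[\lup],[\lleft]^K,[\ldown]$. For each of these four directions
$d$ put
\[
\mathsf{fit}_d=\bigwedge_{j\ge1}\Big(\tau_j\to O_d\bigvee
\{\tau_{j'}:T_{j'}\text{ may be next to }T_j\text{ in direction }d\}\Big).
\]
For Harel's problem, where there is no $T_0$, take
\[
\bigvee_{j\ge1}\tau_j\ \wedge\
[\lright^*][\lup^*](\mathsf{fit}_{\rm r}\wedge\mathsf{fit}_{\rm u})\ \wedge\
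[\lup^*]\dia{\lup^*}\tau_1 .
\]
The encoding of a solution satisfies this at the origin. Conversely, if it
holds at the origin, then by induction each $(Kx,y)$ with $x,y\ge0$ satisfies
exactly one $\tau_j$ with $j\ge1$. The corresponding tiles form a solution.

For the finite tiling problem take
\[
\bigvee_{j\ge1}\tau_j\ \wedge\
[\lleft^*][\lright^*][\ldown^*][\lup^*]\bigwedge_d\mathsf{fit}_d .
\]
A solution, translated to have a non-blank tile at the origin, is encoded by a
bounded model of this formula. Conversely, suppose that it holds at the origin
of a bounded model. Put $T_j$ at $(x,y)$ if $j\ge1$ and $\tau_j$ holds at
$(Kx,y)$, and put $T_0$ in all other cells. The set of non-blank cells is
finite and nonempty. Two adjacent blank tiles match, and the formulas
$\mathsf{fit}_d$ cover all other adjacent pairs.
\end{proof}

\section{Perspectives}\label{sec:persp}

\paragraph{Other tests} Without atomic propositions, star-free tests give a
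\PSpace-complete logic, whereas the single test $?(\xax\vee\yax)$ gives true
arithmetic. We have not classified individual sets of tests containing
iteration. The first case to consider is the logic whose only test is $?\xax$.

\paragraph{Higher dimensions} The proof of Lemma~\ref{lem:flat} uses the
dimension only to count points and displacements. Step 1 of
Lemma~\ref{lem:until}, on the other hand, is specific to the plane. We leave
open the exact complexity of the local logic of positions on $\Z^3$.

\paragraph{Motion} In \cite{BFL}, programs that move the agents are added to
the star-free language only, because the full language is undecidable.
Theorem~\ref{thm:pspace} suggests the local logic of positions as a richer
basis for such an extension, and for the operators of perception and
coalitional capability discussed there.

\begin{thebibliography}{99}

\bibitem{BFL} P.~Balbiani, D.~Fern\'andez-Duque and E.~Lorini. Exploring the
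bidimensional space: a dynamic logic point of view. arXiv:1702.01601, 2017.

\bibitem{BFGHM} M.~Blondin, A.~Finkel, S.~G\"oller, C.~Haase and P.~McKenzie.
Reachability in two-dimensional vector addition systems with states is
PSPACE-complete. In \emph{Proc.\ LICS}, 2015.

\bibitem{BH} M.~Blum and C.~Hewitt. Automata on a 2-dimensional tape. In
\emph{Proc.\ 8th Symposium on Switching and Automata Theory}, 1967.

\bibitem{Cooper} D.~C.~Cooper. Theorem proving in arithmetic without
multiplication. \emph{Machine Intelligence} 7, 1972.

\bibitem{FL} M.~J.~Fischer and R.~E.~Ladner. Propositional dynamic logic of
regular programs. \emph{J.\ Comput.\ System Sci.} 18, 1979.

\bibitem{GKWZ} D.~Gabbay, A.~Kurucz, F.~Wolter and M.~Zakharyaschev.
\emph{Many-Dimensional Modal Logics: Theory and Applications}. Elsevier, 2003.

\bibitem{GL06} S.~G\"oller and M.~Lohrey. Infinite state model-checking of
propositional dynamic logics. In \emph{Proc.\ CSL}, 2006.

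\bibitem{GL10} S.~G\"oller and M.~Lohrey. Branching-time model checking of
one-counter processes. In \emph{Proc.\ STACS}, 2010.

\bibitem{Harel} D.~Harel. Recurring dominoes: making the highly undecidable
highly understandable. \emph{Annals of Discrete Mathematics} 24, 1985.

\bibitem{IT} O.~H.~Ibarra and N.~Q.~Tr\^an. A note on simple programs with two
variables. \emph{Theoret.\ Comput.\ Sci.} 112, 1993.

\bibitem{Kari} J.~Kari. Reversibility and surjectivity problems of cellular
automata. \emph{J.\ Comput.\ System Sci.} 48, 1994.

\bibitem{LS} J.~Leroux and G.~Sutre. On flatness for 2-dimensional vector
addition systems with states. In \emph{Proc.\ CONCUR}, 2004.

\bibitem{Minsky} M.~Minsky. \emph{Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.

\bibitem{PS} M.~Ponsardin and V.~Salo. Thinking outside the box is useless:
NFA = FNFA. arXiv:2608.14111, 2026.

\bibitem{RZ} M.~Reynolds and M.~Zakharyaschev. On the products of linear modal
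logics. \emph{J.\ Logic Comput.} 11, 2001.

\bibitem{Schrijver} A.~Schrijver. \emph{Theory of Linear and Integer
Programming}. Wiley, 1986.

\bibitem{Schroeppel} R.~Schroeppel. A two counter machine cannot calculate
$2^N$. MIT AI Memo 257, 1972.

\bibitem{SM} L.~J.~Stockmeyer and A.~R.~Meyer. Word problems requiring
exponential time. In \emph{Proc.\ STOC}, 1973.

\bibitem{Thompson} K.~Thompson. Regular expression search algorithm.
\emph{Comm.\ ACM} 11, 1968.

\end{thebibliography}

\end{document}
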